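# The Sharp Smoothness Threshold behind the Connection between MP and DPP for Linear-Convex Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Nie and Wang relate the adjoint processes of a mean-field problem with controlled diffusion to its value function, assuming three or four derivatives in the measure. We determine how many derivatives convexity can supply. We consider linear dynamics and smooth convex costs with bounded derivatives of order at least two. The control entering the diffusion has a quadratic cost, and the interaction is through the terminal mean. Suppose that the Hessian of the terminal cost in the state lies between $\lambda$ and $\Lambda$, and that the control enters the diffusion with norm at most $\kappa$. Put
$$K=\frac{1+\kappa^2\Lambda}{1+\kappa^2\lambda},\qquad \gamma_c=\frac{2\sqrt K}{\sqrt K-1}.$$
Near the terminal time, the value function has Hölder regularity of every order below $\gamma_c$. For every $\gamma>\gamma_c$ we construct a degenerate five-dimensional problem with $C^\infty$ data whose value function has no expansion of order $\gamma$ along an optimal trajectory, at almost every time. Thus the threshold is $K=9$ for three derivatives and $K=4$ for four.

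**MSC:** 49K45, 49L20, 49N60, 60H10, 93E20.

**Keywords:** Mean-field optimal control, Controlled diffusion, Regularity of the value function, Burkholder's inequality.

## 1 Introduction

The maximum principle (MP) describes an optimal control by adjoint processes, and the dynamic programming principle (DPP) describes it by the value function. The classical link between them comes from differentiating the Hamilton–Jacobi–Bellman (HJB) equation along an optimal trajectory; see Yong and Zhou [18]. For McKean–Vlasov systems, whose general MP is due to Buckdahn, Li and Ma [4], this was recently carried out by Cui, Nie and Wang [9]. With the control allowed in the diffusion, they obtain
$$p_t=-\partial_\mu v,\qquad q_t=-(\partial_x\partial_\mu v)\,\sigma,\qquad P_t\le-\partial_x\partial_\mu v \tag{1.1}$$
along the optimal state $X^*$. They assume $v\in C^{1,3}_{b,loc}$ for the two identities, and $v\in C^{1,4}_{b,loc}$ and a scalar state for the inequality. These derivatives are used to differentiate the HJB equation along perturbations $X^*_t+\varepsilon\theta$. They leave classical solvability of that equation for future work.

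To make such theorems unconditional, one has to derive the smoothness from the data. The natural setting is that of linear dynamics and convex costs, where the optimal control exists and is unique (Carmona and Delarue [7]). For uncontrolled diffusion, convexity does give classical solutions; see Chassagneux, Crisan and Delarue [8]. Bensoussan, Huang, Tang and Yam [2] allow controlled degenerate diffusion and differentiate the optimal trajectory in $L^2$, which gives second derivatives of the value function. Their Remark 5.2 points to controlled diffusion as an obstacle to classical solutions, and Huang [14] excludes it when treating the second-order HJB equation. Higher derivatives need moments above two for a coupled forward-backward system. For such estimates under smallness or structural conditions, see [13, 16]. We know of no earlier determination of the exact regularity.

This paper finds the exact regularity for the class in Assumption 2.4 below. Its contributions are the following.

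- Firstly, we prove that $v\in C^{1,\gamma}$ near the terminal time for every $2<\gamma<\gamma_c$, and on any horizon for an explicit smaller range of $\gamma$ (Theorem 3.3). No ellipticity is assumed. We rewrite the linearized Hamiltonian system as a martingale version of the Beltrami equation. We then solve it by Bojarski's Neumann series [3], using Burkholder's sharp inequality [5, 17].

- Secondly, we show that $\gamma_c$ cannot be increased for any choice of $(\lambda,\Lambda,\kappa)$ (Theorem 4.1). This is the main result. The failure occurs along the perturbations used in [9], and arbitrarily close to the terminal time. Three derivatives are therefore guaranteed near that time when $K<9$ and can fail when $K>9$. For four derivatives the threshold is $4$.

- Finally, the relations (1.1) hold throughout this class (Corollary 3.4). So the thresholds limit the hypotheses and the method of [9], and not its conclusions.

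The number $\gamma_c$ is also the critical integrability exponent for gradients in planar conductivity with eigenvalue ratio $K$ (Astala [1], Leonetti and Nesi [15]). Our alternation of harmonic and arithmetic means is modelled on the laminates used there by Milton and by Faraco; see [10]. Loss of regularity caused by rare excursions to infinity appears in Hairer, Hutzenthaler and Jentzen [12], for coefficients that are not globally Lipschitz. Here the dynamics are linear.

Linear coefficients are unbounded, so our class is not contained in that of [9]. What we compare is the order of differentiability in the measure.

The paper has four further sections. Section 2 fixes the notation and the problem, Section 3 proves the regularity theorem, Section 4 constructs the example, and Section 5 concludes.

## 2 Preliminaries and Problem statement

### 2.1 Preliminaries

The probability space carries an $m$-dimensional Brownian motion $B$ and an independent atomless $\sigma$-field. Together they generate the completed filtration $\mathbb F$. Diffusion matrices carry the Hilbert–Schmidt norm, linear maps carry the operator norm, and $\top$ denotes the adjoint. The constant $C$ may change from line to line.

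We write $\partial_\mu$ for the L-derivative on $\mathcal P_2(\mathbb R^d)$. A *derivative of order $j$* of a function of $\mu$ results from $j$ operations, each being $\partial_\mu$ or differentiation in a variable created by an earlier $\partial_\mu$.

**Definition 2.1.** Let $\gamma>2$. A function on $\mathbb R^N$ or on $\mathcal P_2(\mathbb R^d)$ belongs to $C^\gamma$ if

1. its derivatives of order at most $\lfloor\gamma\rfloor$ are continuous, and those of order at least two among them are bounded;
2. for $\gamma\notin\mathbb N$, those of order $\lfloor\gamma\rfloor$ are uniformly Hölder continuous with exponent $\gamma-\lfloor\gamma\rfloor$.

We write $v\in C^{1,\gamma}$ on a time interval if $v(t,\cdot)\in C^\gamma$ uniformly in $t$, and if $\partial_tv$ and the above derivatives are jointly continuous.

Unlike [9], we require no bounds on first-order derivatives, which are unbounded even in linear-quadratic problems. We also do not require mixed time derivatives.

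A function $\Delta$ of one real variable *has an expansion of order $\gamma$* if it differs from a polynomial by $O(|\varepsilon|^\gamma)$ as $\varepsilon\to0$. If $v\in C^{1,\gamma}$, then by the chain rule $\varepsilon\mapsto v(t,\mathbb P_{\xi+\varepsilon e})$ has such an expansion for all $\xi\in L^2$ and $e\in\mathbb R^d$.

We use two known results.

**Lemma 2.2** (Burkholder [5], Wang [17]). *Let $N^\pm=N_0+\int n^\pm dB$ be $\mathbb R^d$-valued martingales with $|n^-|\le|n^+|$. For $1<\nu<\infty$,*
$$\|N^-_T\|_{L^\nu}\le\max\{\nu-1,(\nu-1)^{-1}\}\,\|N_T^+\|_{L^\nu}.$$

**Lemma 2.3** (converse of Taylor's theorem; see [6]). *Let $n\in\mathbb N$, $n<\beta<n+1$, and let $F$ be continuous on $\mathbb R^N$. Suppose that for each $x$ there is a polynomial $\Pi_x$ of degree at most $n$ with $|F(x+h)-\Pi_x(h)|\le M|h|^\beta$ for all $h$. Then $F$ is $n$ times continuously differentiable, $\Pi_x$ is its Taylor polynomial, and $D^nF$ is $(\beta-n)$-Hölder with constant $C(N,\beta)M$.*

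### 2.2 Problem Statement

Controls are square-integrable progressive processes $(u,w)$ with values in a Euclidean space. For $\xi\in L^2(\mathcal F_t;\mathbb R^d)$, the state solves
$$dX_r=(b_1X_r+b_2u_r+b_3w_r)\,dr+(\sigma_0+\sigma_1X_r+\sigma_2u_r)\,dB_r,\qquad X_t=\xi. \tag{2.1}$$
The matrix $\sigma_0$ and the linear maps $b_i,\sigma_1,\sigma_2$ are deterministic functions of time. We write $b$ and $\sigma$ for the full drift and diffusion. The value function is
$$v(t,\mathbb P_\xi)=\inf_{u,w}\mathbb E\Big[\int_t^T\Big(\tfrac12|u_r|^2+f(r,X_r,w_r)\Big)dr+g(X_T,\mathbb EX_T)\Big]. \tag{2.2}$$
The proof of Theorem 3.3 shows that the infimum depends only on the law of $\xi$.

**Assumption 2.4.** Let $0\le\lambda<\Lambda$ and $\kappa>0$. For some constant $L$:

1. The $b_i$ and $\sigma_i$ are continuous, $|b_i|\le L$, $|\sigma_1|\le L$ and $|\sigma_2|\le\kappa$.
2. The functions $f(t,\cdot,\cdot)$ and $g$ are smooth, and $f$ and its derivatives in $(x,w)$ are jointly continuous. Each derivative of order at least two is bounded, and $|D^2f|\le L$.
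3. The functions $g$ and $(x,w)\mapsto f(t,x,w)-|w|^2/L$ are convex.
4. $\lambda I\le g_{xx}\le\Lambda I$.

Here the second-order adjoint process of [9] has terminal value $P_T=-g_{xx}$, so the last condition is a two-sided bound on $P_T$. Throughout,
$$K=\frac{1+\kappa^2\Lambda}{1+\kappa^2\lambda},\qquad\gamma_c=\gamma_c(K)=\frac{2\sqrt K}{\sqrt K-1},\qquad c=\sqrt{(\lambda+\kappa^{-2})(\Lambda+\kappa^{-2})}.$$
Note that $c>\kappa^{-2}$ and
$$[\lambda+\kappa^{-2},\Lambda+\kappa^{-2}]=[c/\sqrt K,\,c\sqrt K]. \tag{2.3}$$

## 3 MP and DPP for Linear-Convex Problems

Assumption 2.4 is in force in this section.

### 3.1 The Hamiltonian System and Its Linearization

We first replace the terminal cost in (2.2) by $\Psi(X_T,\vartheta)$. Here $\vartheta$ is a finite-dimensional parameter, $\Psi$ has bounded second derivatives, and $\lambda I\le\Psi_{xx}\le\Lambda I$. Let $U(t,x,\vartheta)$ be the value function of this classical problem.

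The cost is uniformly convex in the control and has a Lipschitz gradient, so the following facts are standard. The optimal control is unique. It is $u=b_2^\top p+\sigma_2^\top q$, $w=\hat w(r,X,p)$, where $\hat w$ solves $f_w(r,x,\hat w)=b_3^\top p$, and $\Theta=(X,p,q)$ is the unique square-integrable solution of (2.1) coupled with
$$dp_r=-\big(b_1^\top p_r+\sigma_1^\top q_r-f_x(r,X_r,\hat w)\big)dr+q_r\,dB_r,\qquad p_T=-\Psi_x(X_T,\vartheta). \tag{3.1}$$
The function $U$ is continuous, convex in $x$, and satisfies the DPP. Optimal states have the flow property, and
$$U_x=-p_t,\qquad U_\vartheta=\mathbb E\,\Psi_\vartheta(X_T,\vartheta). \tag{3.2}$$
All derivatives of $\hat w$ in $(x,p)$ of order at least one are bounded.

For deterministic initial data we work in the filtration generated by $B-B_t$. Let $\mathcal B_\nu$ be the space of adapted triples, with continuous first two components, for which
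$$\|(\xi,\eta,\zeta)\|_\nu=\Big\|\sup_r(|\xi_r|+|\eta_r|)+\Big(\int_t^T|\zeta_r|^2dr\Big)^{1/2}\Big\|_{L^\nu}<\infty.$$
Differences and linearizations of the Hamiltonian system have the form
$$\begin{aligned}
d\xi&=\big(M^1(\xi,\eta,\zeta)+\beta^1\big)dr+\big(M^3(\xi,\eta)+\sigma_2\sigma_2^\top\zeta\big)dB,&\xi_t&=x,\\
d\eta&=\big(M^2(\xi,\eta,\zeta)+\beta^2\big)dr+\zeta\,dB,&\eta_T&=-G\xi_T+\beta^0.
\end{aligned} \tag{3.3}$$
The $M^i$ are progressive linear maps, bounded in terms of $L$ and $\kappa$. The random matrix $G$ is symmetric, with $\lambda I\le G\le\Lambda I$.

**Lemma 3.1.** *Let $2<\gamma<\gamma_c$ and $\gamma'=\gamma/(\gamma-1)$. There are $\delta,C>0$, depending only on $\gamma,\lambda,\Lambda,\kappa,L$, with the following property. If $T-t\le\delta$ and $\nu\in[\gamma',\gamma]$, then (3.3) has a unique solution in $\mathcal B_\nu$ whenever the right side below is finite, and*
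$$\|(\xi,\eta,\zeta)\|_\nu\le C\Big\||x|+|\beta^0|+\int_t^T(|\beta^1|+|\beta^2|)\,dr\Big\|_{L^\nu}.$$

*Proof.* First let $M^i=0$, and allow an additional term $\beta^3dB$ in the forward equation. Subtract $x+\int\beta^1dr+\int\beta^3dB$ from $\xi$, and subtract $\int\beta^2dr$ from $\eta$. This changes $\beta^0$ by a quantity controlled by the Burkholder–Davis–Gundy (BDG) inequality. With $D=\sigma_2\sigma_2^\top$, the problem becomes
$$\xi=\int_t^\cdot D\zeta\,dB,\qquad\eta=\eta_t+\int_t^\cdot\zeta\,dB,\qquad\eta_T=-G\xi_T+\beta^0.$$
Put $N^\pm=\eta-\kappa^{-2}\xi\pm c\,\xi$. Then $N_t^+=N_t^-$ and
$$dN^\pm=(I-\kappa^{-2}D\pm cD)\zeta\,dB.$$
The operators $I-\kappa^{-2}D$ and $cD$ are nonnegative and commute, and their sum is at least $I$. By martingale representation, any $N_T^+\in L^\nu$ therefore determines $(\eta_t,\zeta)$. Moreover, the integrand of $N^-$ is dominated in norm by that of $N^+$. By Lemma 2.2, the linear map $\mathcal T:N_T^+\mapsto N_T^-$ has norm at most $\gamma-1$ on $L^\nu$.

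With $\bar G=G+\kappa^{-2}I$, the terminal condition reads
$$N_T^+=(\bar G+cI)^{-1}(\bar G-cI)\,\mathcal TN_T^++2c(\bar G+cI)^{-1}\beta^0.$$
By (2.3),
$$|(\bar G+cI)^{-1}(\bar G-cI)|\le\frac{\sqrt K-1}{\sqrt K+1}=\frac1{\gamma_c-1}.$$
So the right side of the equation is a contraction on $L^\nu$. The Doob and BDG inequalities give the required estimate, with the additional term $\|(\int|\beta^3|^2dr)^{1/2}\|_{L^\nu}$.

For general $M^i$, regard the terms containing them as data. When $T-t\le1$, the resulting affine map of $\mathcal B_\nu$ has Lipschitz constant at most $C\sqrt{T-t}$. It is a contraction for small $\delta$. ∎

By uniqueness in $\mathcal B_{\gamma'}$, every solution in $\mathcal B_{\gamma'}$ whose data lie in $L^\nu$ satisfies the estimate in $\mathcal B_\nu$.

### 3.2 Regularity of the Value Function

**Proposition 3.2.** *Let $\gamma\in(2,\gamma_c)$ be non-integer, let $\Psi\in C^\gamma$ with $\lambda I\le\Psi_{xx}\le\Lambda I$, and let $T-t\le\delta$. Write $\mathbf x=(x,\vartheta)$. Let $\Theta_1$ solve the system linearized at $\Theta(\mathbf x)$ in the direction $h$. Uniformly in $t$ and $\mathbf x$,*
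$$\|\Theta(\mathbf x+h)-\Theta(\mathbf x)\|_\gamma\le C|h|, \tag{3.4}$$
$$\|\Theta(\mathbf x+h)-\Theta(\mathbf x)-\Theta_1\|_{\gamma'}\le C|h|^{\min(2,\gamma-1)}. \tag{3.5}$$
*Moreover, $U\in C^{1,\gamma}$ for these $t$, and*
$$U_t+\min_{u,w}\Big\{b\cdot U_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top U_{xx})+\tfrac12|u|^2+f\Big\}=0. \tag{3.6}$$

*Proof.* Treat $\vartheta$ as an additional constant component of $\Theta$, and put $n=\lfloor\gamma\rfloor-1$. The nonlinear terms of the system are $b_3\hat w$, $f_x(r,X,\hat w)$ and $-\Psi_x$. Let $\Phi$ denote any of them. It does not involve $q$, its derivatives of orders $1,\dots,n$ are bounded, and the last of these is $(\gamma-1-n)$-Hölder. Write $\Phi^{(i)}$ for its $i$-th derivative along $\Theta(\mathbf x)$.

For $2\le j\le n$, let $\Theta_j$ solve the linearized system with zero initial value, zero $\vartheta$-component, and data
$$\beta_j=\sum_{i=2}^j\frac1{i!}\sum_{j_1+\dots+j_i=j}\Phi^{(i)}[\Theta_{j_1},\dots,\Theta_{j_i}].$$
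It is a homogeneous polynomial of degree $j$ in $h$. Since $\gamma/j\ge\gamma'$, Lemma 3.1 and Hölder's inequality give $\|\Theta_j\|_{\gamma/j}\le C|h|^j$ for $1\le j\le n$. Put
$$R_j=\Theta(\mathbf x+h)-\Theta(\mathbf x)-\Theta_1-\dots-\Theta_j,\qquad s_j=\min(j+1,\gamma-1).$$
We prove by induction that
$$\|R_j\|_{\gamma/s_j}\le C|h|^{s_j},\qquad0\le j\le n. \tag{3.7}$$
The difference $R_0$ solves (3.3) with averaged derivatives as coefficients and data of size $O(|h|)$. This gives the case $j=0$.

Let $j\ge1$. Write $|\cdot|_*$ for the supremum in time of the components other than $q$, and set
$$\Xi=\sum_{l=1}^j\big(|\Theta_l|_*^{1/l}+|R_{l-1}|_*^{1/l}\big).$$
The induction hypothesis gives $\|\Xi\|_{L^\gamma}\le C|h|$. The remainder $R_j$ solves the linearized system with zero initial value and data
$$e_j=\Phi(\Theta+R_0)-\Phi(\Theta)-\Phi^{(1)}R_0-\beta_2-\dots-\beta_j.$$

Expand $\Phi$ to order $j$, with error $O(\Xi^{s_j})$. In the terms $\Phi^{(i)}[R_0,\dots,R_0]$ with $i\ge2$, give $\Theta_l$ weight $l$ and $R_l$ weight $l+1$. Substitute $R_l=\Theta_{l+1}+R_{l+1}$, one factor at a time, in every product of total weight at most $j$. This leaves $\beta_2+\dots+\beta_j$ and products of weight $j+1$. The latter have at least two factors, so each factor has weight at most $j$. Hence
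$$|e_j|\le C(\Xi^{s_j}+\Xi^{j+1}).$$

We also have $|e_j|\le C\Xi^j$. For $j=1$ this holds because $\Phi$ is Lipschitz. For $j\ge2$ it follows from $e_j=e_{j-1}-\beta_j$ and $s_{j-1}=j$. Using the first bound where $\Xi\le1$ and the second elsewhere, we get $|e_j|\le C\Xi^{s_j}$. Lemma 3.1 with $\nu=\gamma/s_j$ proves (3.7), and with it (3.4) and (3.5).

The same expansion applies to $\Phi=\Psi_\vartheta$. By (3.2), $\nabla U(t,\mathbf x+h)$ is therefore a polynomial of degree at most $n$ in $h$, up to an error $C|h|^{\gamma-1}$. Its coefficients of positive degree are bounded. Lemma 2.3 gives $U(t,\cdot)\in C^\gamma$ uniformly in $t$. As $U$ is continuous, interpolation shows that these derivatives are jointly continuous.

Finally, apply Itô's formula to $U(t+\epsilon,\cdot)$ in the DPP on $[t,t+\epsilon]$. Constant controls bound $(U(t,\mathbf x)-U(t+\epsilon,\mathbf x))/\epsilon$ from above. The pointwise minimum along the optimal state bounds it from below. The minimum in (3.6) is continuous with quadratic growth, so (3.6) holds for the right time derivative. That derivative is continuous, and hence it is a two-sided derivative. ∎

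**Theorem 3.3.** *Let Assumption 2.4 hold.*

1. *If $2<\gamma<\gamma_c(K)$, then $v\in C^{1,\gamma}$ on $[(T-\delta)^+,T]$, with $\delta>0$ depending only on $\gamma,\lambda,\Lambda,\kappa,L$.*
2. *Put $\bar\Lambda=(\Lambda+LT)e^{(2L+L^2)T}$. If $2<\gamma<\gamma_c(1+\kappa^2\bar\Lambda)$, then $v\in C^{1,\gamma}$ on $[0,T]$.*

*Proof.* We may assume $\gamma\notin\mathbb N$. Take $\vartheta=(\bar x,\theta)\in\mathbb R^{2d}$ and
$$\Psi(x,\vartheta)=g(x,\bar x)+\theta\cdot(x-\bar x).$$
In case 1, Proposition 3.2 gives $U\in C^{1,\gamma}$.

In case 2, Gronwall's inequality shows that the cost of any fixed control has Hessian in $x$ at most $\bar\Lambda I$. Thus $U$ is convex in $x$ and $U-\bar\Lambda|x|^2/2$ is concave in $x$. Apply Proposition 3.2 with $(0,\bar\Lambda)$ in place of $(\lambda,\Lambda)$ on successive intervals, with $U$ as the terminal cost. The interval length is the same at every step, so $U\in C^{1,\gamma}$ on $[0,T]$.

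Now fix $\mu=\mathbb P_\xi$ and put $\bar U(\vartheta)=\int U(t,x,\vartheta)\,\mu(dx)$. Let $X$ be optimal for the parameter $\vartheta$ and start from $\xi$. By (3.2),
$$\nabla\bar U(\vartheta)=\big(\mathbb Eg_{\bar x}(X_T,\bar x)-\theta,\ \mathbb EX_T-\bar x\big).$$
Hence the equation $\nabla\bar U=(l_1,l_2)$, together with (3.1), is the first-order condition for the mean-field problem with terminal cost
$$\mathbb E\big[g(X_T,\mathbb EX_T-l_2)-l_1\cdot X_T\big].$$
This problem is uniformly convex in the control, and its gradient is Lipschitz in $(l_1,l_2)$. Its unique minimizer is therefore Lipschitz in $(l_1,l_2)$, uniformly in $(t,\xi)$. So $\nabla\bar U$ is a bijection with a uniformly Lipschitz inverse, and $(D^2\bar U)^{-1}$ is uniformly bounded. The zero $\vartheta(t,\mu)$ of $\nabla\bar U$ is continuous in $(t,\mu)$, and the case $l_1=l_2=0$ gives $v(t,\mu)=\bar U(\vartheta(t,\mu))$.

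The implicit function theorem, applied to the lift on $L^2$, gives
$$\partial_\mu\vartheta(t,\mu;y)=-(D^2\bar U)^{-1}U_{\vartheta x}(t,y,\vartheta),\qquad\partial_\mu v(t,\mu;x)=U_x(t,x,\vartheta(t,\mu)). \tag{3.8}$$
By induction, each derivative of $v$ of order $j\in[2,\gamma]$ is a polynomial in the entries of $(D^2\bar U)^{-1}$, the derivatives of $U$ of orders $2,\dots,j$, and their $\mu$-averages. This gives the bounds and the continuity in Definition 2.1.

It remains to differentiate in time. The function $\bar U$ is convex in $\bar x$ and concave in $\theta$, so $\vartheta(t,\mu)=(\bar x,\theta)$ is a saddle point. Write $\vartheta(t',\mu)=(\bar x',\theta')$. Then $v(t',\mu)-v(t,\mu)$ lies between the time increments of $\bar U$ at $(\bar x',\theta)$ and at $(\bar x,\theta')$. Therefore
$$\partial_tv(t,\mu)=\int U_t(t,x,\vartheta(t,\mu))\,\mu(dx), \tag{3.9}$$
and this is continuous. ∎

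By (3.6), (3.8) and (3.9), $v$ satisfies the HJB equation of [9] pointwise. If $\sigma_2=0$, then $\kappa$ can be taken arbitrarily small, and $v\in C^{1,\gamma}$ on $[0,T]$ for every $\gamma$.

### 3.3 The Connection between MP and DPP

**Corollary 3.4.** *Under Assumption 2.4, the relations (1.1) hold along the optimal state in any dimension, $dt\otimes d\mathbb P$-almost everywhere.*

*Proof.* The parameter $\vartheta(t,\mathbb P_{X_t^*})=(\mathbb EX_T^*,\mathbb Eg_{\bar x}(X_T^*,\mathbb EX_T^*))$ is constant in time. With this parameter, (3.1) is the first-order adjoint equation. So (3.2) and (3.8) give the identity for $p$.

We use the following result of Gozzi and Russo [11]. If $\varphi$ and $\varphi_x$ are continuous and $X$ is an Itô process with diffusion $\sigma$, then $\varphi(t,X_t)-\int\varphi_x\sigma\,dB$ has zero covariation with $B$. Taking $\varphi=U_x$ gives the identity for $q$.

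For the inequality, start from $X_t^*\pm\varepsilon e$ and keep the optimal control and the parameter. The conditional cost is at least $U(t,X_t^*\pm\varepsilon e,\vartheta)$, with equality at $\varepsilon=0$. Taking second differences gives
$$U_{xx}[e,e]\le\mathbb E\Big[\int_t^Tf_{xx}[\xi_r,\xi_r]\,dr+g_{xx}[\xi_T,\xi_T]\,\Big|\,\mathcal F_t\Big],$$
where $d\xi=b_1\xi\,dr+\sigma_1\xi\,dB$ and $\xi_t=e$. By Itô's formula for $P_r[\xi_r,\xi_r]$, the right side equals $-P_t[e,e]$. ∎

## 4 Sharpness of the Exponent

**Theorem 4.1.** *Let $0\le\lambda<\Lambda$, $\kappa>0$ and $\gamma>\gamma_c(K)$. For every sufficiently small $T>0$ there is a problem satisfying Assumption 2.4, with $d=5$, $m=2$ and data that are $C^\infty$ in all variables, with the following property. For the optimal state $X^*$ from a certain deterministic point at time $0$, the function*
$$\varepsilon\longmapsto v\big(t,\mathbb P_{X_t^*+\varepsilon e_1}\big)$$
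*has no expansion of order $\gamma$, for $t=0$ and for almost every $t\in[0,T)$. In particular, $v$ is not in $C^{1,\gamma}$ on any time interval.*

At $t=0$ these measures are Dirac masses. The failure therefore cannot be repaired by allowing the derivatives to grow at infinity.

**Corollary 4.2.** *Let $j\ge3$ be an integer.*

1. *If $K<j^2/(j-2)^2$, every problem satisfying Assumption 2.4 has $v\in C^{1,j}$ near the terminal time. If $K>j^2/(j-2)^2$, some such problem does not.*
2. *Fix $0<\lambda<\Lambda$ and leave $\kappa$ unrestricted. Then every such problem has $v\in C^{1,j}$ near the terminal time if and only if $\Lambda/\lambda\le j^2/(j-2)^2$.*

*Proof.* We have $\gamma_c>j$ exactly when $\sqrt K<j/(j-2)$. Also $K<\Lambda/\lambda$, and $K\to\Lambda/\lambda$ as $\kappa\to\infty$. Apply Theorems 3.3 and 4.1. ∎

The idea of the example is as follows. The curvature of the terminal cost in $x_1$ is decided by the first success in a long sequence of coin tosses. The tosses are driven alternately by $B^1$, against which the controller can hedge, and by $B^2$, against which it cannot. While the outcome is undecided, the optimal hedge amplifies a perturbation of $x_1$ geometrically. We fit $n^3$ rounds of tosses into a region that is reached with probability at least $e^{-Cn^2}$.

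### 4.1 Construction of the Example

**Constants.** By decreasing $\Lambda$ slightly, and then decreasing $\gamma$, we may assume that $\gamma_c<\gamma$ lie in one open interval between consecutive integers. Fix $\gamma_0<\gamma_c$ in the same interval. Choose $k\in(1,\sqrt K)$ with $2k/(k-1)<\gamma$. For $\rho\in(1,k)$, define $\pi_1,\pi_2\in(0,1)$ by
$$\pi_1+\frac{1-\pi_1}k=\frac1\rho,\qquad\pi_2\rho+\frac{1-\pi_2}k=1. \tag{4.1}$$
Then
$$\pi_1\pi_2=\frac{k-\rho}{\rho(k\rho-1)},\qquad\lim_{\rho\downarrow1}\frac{-\log(\pi_1\pi_2)}{\log\rho}=\frac{2k}{k-1}<\gamma.$$
So we can fix $\rho$, and then a small $\delta_1>0$, such that
$$\rho_*:=(1-\delta_1)^2\rho>1,\qquad\pi_*:=(\pi_1-\delta_1)(\pi_2-\delta_1)>\rho_*^{-\gamma}. \tag{4.2}$$

**Dynamics.** Let $T\le1/10$, and let $n_0>2/T$ be large. For $n\ge n_0$, divide $J_n=[T-\frac1n,T-\frac1{n+1}]$ into $2n^3$ equal steps by points $t_0<\dots<t_{2n^3}$. The steps have length of order $n^{-5}$. Step $j$ is $[t_{j-1},t_j]$. It has *type* $1$ if $j$ is odd and *type* $2$ if $j$ is even.

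Fix a nonzero smooth bump with values in $[0,1]$ and compact support in $(0,1)$. On a step of type $i$ in $J_n$:

- $\chi_i$ is $e^{-n}$ times this bump, rescaled to the first half of the step;
- $\omega_i$ is this bump, rescaled to the second half and normalized to have integral one.

Elsewhere $\chi_i=\omega_i=0$. Let $\chi_0$ be the bump rescaled to $(0,T/2)$. Then $\chi=(\chi_0,\chi_1,\chi_2)$ is smooth on $[0,T]$, and $|\chi|\le1$.

Write $x=(x_1,x')$, with $x'=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$. For $u\in\mathbb R$ and $w\in\mathbb R^2$, the state equation is
$$dX^1=\kappa u\,dB^1,\quad dS=\chi_0S\,dB^2,\quad dY=S(\chi_1dB^1+\chi_2dB^2),\quad dZ=w\,dt. \tag{4.3}$$

**Running cost.** Choose smooth functions with values in $[0,1]$ as follows.

- $\varphi=1$ on $[-1,1]$, and $\varphi=0$ outside $(-2,2)$.
- $\varphi_0=1$ on $[1,2]$, and $\varphi_0=0$ outside $(1/2,3)$.
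- For $i=1,2$, the function $\varphi_i^n$ has period one. In each period it equals $0$ on an interval of length $\pi_i-1/n$, and $1$ on an interval of length $1-\pi_i-1/n$. Its $l$-th derivative is $O(n^l)$.

For $t\in J_n$, put
$$\begin{aligned}
F_1&=e^n\,\omega_1(t)\,\varphi_0(e^{-4n}s)\,\varphi_1^n(e^{-2n}y),\\
F_2&=3\,\omega_2(t)\,\varphi_0(e^{-4n}s)\,\varphi_2^n(e^{-2n}y)\,\varphi(4e^{-n}z_1),\\
\Gamma&=\tfrac12\big(w_1-\varphi(e^{-2n}w_1)F_1\big)^2+\tfrac12\big(w_2-\varphi(e^{-n}w_2)F_2\big)^2.
\end{aligned}$$
At other times, put $F=0$ and $\Gamma=|w|^2/2$. The supports in $s$ belonging to different $n$ are disjoint and tend to infinity. Hence $\Gamma$ is smooth in all variables. For large $n_0$ we have $|F_1|\le e^{2n}$ and $|F_2|\le e^n$ on $J_n$, so $\Gamma=0$ at $w=F$.

Consider $\Gamma-|w|^2/2$ on $J_n$. The part containing $w_1$ has size $O(n^5e^{3n})$, and each derivative in $(x',w)$ gains a factor $O(ne^{-2n})$. The part containing $w_2$ has size $O(n^5e^n)$, and each derivative gains a factor $O(ne^{-n})$. So its derivatives of order $l\ge2$ are $O(n^{5+l}e^{-n})$. We take $n_0$ so large that its Hessian has norm at most $1/4$.

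With $c_0=c-\kappa^{-2}>0$ and $\alpha(t)=e^{6(T-t)}\in[1,2]$, set
$$f=c_0\Big[\alpha(t)\Big(3|x'|^2-\tfrac12|\chi(t)|^2s^2-z\cdot w\Big)+\Gamma\Big]. \tag{4.4}$$
If $\Gamma$ is replaced by $|w|^2/2$, the bracket becomes a quadratic form that is at least $2|x'|^2+|w|^2/4$. So $f$ satisfies Assumption 2.4, with $L$ independent of $T$ and $n_0$. We require $T\le\delta$, where $\delta$ is given by Lemma 3.1 for the exponent $\gamma_0$.

**Terminal cost.** Let $a:\mathbb R^2\to[1/k,k]$ be smooth with bounded derivatives, and such that
$$a(z)=\begin{cases}\rho,&z_1\le1,\ z_2\le1,\\ k,&z_1\ge2,\ z_2\le1,\\1/k,&z_2\ge2.\end{cases}$$
For a small $\delta_0>0$, choose a smooth even function $\phi$ such that $\phi(x_1)=x_1^2/2$ near zero, $\phi'$ has compact support, and
$$-\delta_0\le\phi''\le1,\qquad|\phi|+|\phi'|\le\delta_0.$$
To obtain it, choose an even, compactly supported $\phi''$ with integral zero, and then rescale. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x_1)=\delta_0e^{-1/x_1^2}$. It is even, convex, positive away from zero, and at most $C|x_1|^{\gamma_0}$.

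For $\tau\in[0,1]$, set
$$G_\tau(x)=\frac{c_0}2|x|^2+c\,(a(z)-1)\phi(x_1)+\tau\psi(x_1),\qquad g(x,\bar x)=G_\tau(x+\bar x_1e_1).$$
Up to $O(\delta_0)$, the Hessian of $G_\tau$ is diagonal with entries in $[c/k-\kappa^{-2},\,ck-\kappa^{-2}]$. By (2.3), this interval lies inside $(\lambda,\Lambda)$. So Assumption 2.4 holds for small $\delta_0$. The value of $\tau$ will be chosen at the end.

Let $U_\tau$ be the value function of the classical problem with terminal cost $G_\tau$. Proposition 3.2 applies to it with the exponent $\gamma_0$. The process $X^1$ is a martingale under every control, and $x_1$ appears neither in the coefficients of (4.3) nor in $f$. Consequently,
$$v(t,\mathbb P_\xi)=\mathbb E\,U_\tau\big(t,\xi+(\mathbb E\xi_1)e_1\big). \tag{4.5}$$

By Itô's formula for $c_0\alpha(t)|X'_t|^2/2$, the classical cost from $(t,x)$ equals
$$\frac{c_0}2\alpha(t)|x'|^2+\mathbb E\Big[\int_t^T\big(\tfrac12u^2+c_0\Gamma\big)dr+G_\tau(X_T)-G_\tau(0,X_T')\Big].$$
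The last difference is nonnegative, because $G_\tau$ is convex and even in $x_1$. So **when $x_1=0$, the optimal control is $u=0$, $w=F(t,X'_t)$, for every $\tau$.** This feedback is Lipschitz with linear growth, and hence admissible. We call the resulting states *reference states*.

Let $X^*$ be the reference state from $(0,1,0,0,0)$ at time $0$. By (4.5), it is also optimal for the mean-field problem.

### 4.2 Amplification of a Perturbation

Fix $\tau$ and $n$, and consider states with $s\in[e^{4n},2e^{4n}]$. After time $T/2$ the process $S$ is constant, and along a reference state $Z$ moves only during $J_n$. Call such a point $x'$ *undecided* if $|z_1|\le1$ and $|z_2|\le1$.

Define functions $A_j$ with values in $[1/k,k]$ by $A_{2n^3}(x')=a(z)$ and
$$A_{j-1}(x')=\begin{cases}\big(\mathbb E[1/A_j(X'_{t_j})]\big)^{-1},&j\text{ odd},\\ \mathbb E[A_j(X'_{t_j})],&j\text{ even},\end{cases} \tag{4.6}$$
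where $X'$ is the reference state from $x'$ at time $t_{j-1}$.

**Lemma 4.3.** *As $n\to\infty$, the following hold uniformly in $j$ and in undecided $x'$. On a step of type $i$, the reference state leaves $z$ unchanged with probability at least $\pi_i-o(1)$. Moreover, $A_j(x')=\rho+o(1)$ for even $j$, and $A_j(x')=1+o(1)$ for odd $j$.*

*Proof.* During the first half of a step, $e^{-2n}Y$ receives a Gaussian increment of variance at least $C^{-1}e^{2n}n^{-5}$. Its law modulo one therefore tends to the uniform law in total variation. During the second half, $Y$ is constant. So $\varphi_i^n(e^{-2n}Y)$ equals $0$ with probability $\pi_i+o(1)$, and equals $1$ with probability $1-\pi_i+o(1)$. If it equals $0$, then $z$ is unchanged.

Suppose that it equals $1$, and recall that $F_1,F_2\ge0$.

- On a step of type 1, $z_1$ reaches at least $e^n-1\ge e^n/2$. This switches off $F_2$ permanently, so $a(Z_T)=k$ and $A_j=k$.
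- On a step of type 2, $z_2$ reaches at least $2$, so $a(Z_T)=1/k$ and $A_j=1/k$.

The maps $A\mapsto\pi_iA+(1-\pi_i)/k$ are strict contractions of $[1/k,k]$ in the metric $|\log A-\log A'|$. Let $d_j$ be the supremum, over undecided points, of the distance in this metric between $A_j$ and its claimed limit. Apply the contraction to $1/A_j$ on odd steps and to $A_j$ on even steps. By (4.1),
$$d_{j-1}\le\varkappa\,d_j+o(1)$$
with a fixed $\varkappa<1$. Since $d_{2n^3}=0$, we obtain $\max_jd_j=o(1)$. ∎

**Lemma 4.4.** *There is $r_0>0$ such that the following holds for all large $n$. Let step $j$ have type $i$, let $x'$ be undecided, and let $0<x_1\le r_0$. With probability at least $\pi_i-\delta_1$, the optimal state for $U_\tau(t_{j-1},x_1,x')$ satisfies*
$$|Z_{t_j}-z|\le x_1,\qquad X^1_{t_j}\ge(1-\delta_1)\rho^{2-i}x_1. \tag{4.7}$$

*Proof.* Linearize at the reference state $X^0$ from $(0,x')$, in the direction $e_1$. At $x_1=0$ we have
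$$\partial_{x_1}\partial_{x'}G_\tau=0,\qquad\partial^2_{x_1}G_\tau=c\,a(z)-\kappa^{-2}.$$
So only the first components of the linearized solution are nonzero. They solve
$$d\xi=\kappa^2\zeta^1dB^1,\quad d\eta=\zeta^1dB^1+\zeta^2dB^2,\quad\xi_{t_{j-1}}=1,\quad\eta_T=-\big(c\,a(Z^0_T)-\kappa^{-2}\big)\xi_T.$$
Equivalently, $\xi$ is a martingale driven by $B^1$ alone, and $H=(\kappa^{-2}\xi-\eta)/c$ is a martingale driven by $B^2$ alone with $H_T=a(Z_T^0)\xi_T$.

We can write this pair explicitly. Evaluate the $A_l$ along $X^0$ at the grid times, and set
$$\xi_{t_l}=\begin{cases}\xi_{t_{l-1}}A_{l-1}/A_l,&l\text{ odd},\\ \xi_{t_{l-1}},&l\text{ even},\end{cases}\qquad H_{t_l}=A_l\,\xi_{t_l}.$$
Only $\xi$ changes on odd steps, and only $H$ changes on even steps. By (4.6), each increment has conditional mean zero. On odd steps it is a function of the past and of $\int\chi_1dB^1$ over the step. On even steps it is a function of the past and of $\int\chi_2dB^2$. It is therefore a stochastic integral against the required Brownian motion. Keep both processes constant after $J_n$. By uniqueness in Lemma 3.1, this is the linearized solution.

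By Lemma 4.3, with probability at least $\pi_i-o(1)$ we have both $Z^0_{t_j}=z$ and $\xi_{t_j}=\rho^{2-i}+o(1)$. By (3.5) and Markov's inequality,
$$\mathbb P\big(|X_{t_j}-X^0_{t_j}-x_1\xi_{t_j}e_1|>\delta_1x_1/2\big)\le Cx_1^{\min(1,\gamma_0-2)},$$
with $C$ independent of $n$, $j$ and $x'$. Choose $r_0$ so that the right side is at most $\delta_1/2$. ∎

We decrease $r_0$, if necessary, so that $2r_0\rho_*/(\rho_*-1)\le1/2$.

**Lemma 4.5.** *Fix $\tau$ and $t<T$. Let $X^{\tau,\varepsilon}$ be the optimal state of the classical problem started from $X_t^*+\varepsilon e_1$ at time $t$. Put $m_\tau(\varepsilon)=\mathbb E\,\psi(X_T^{\tau,\varepsilon,1})$. Then*
$$m_\tau(\varepsilon)\le C|\varepsilon|^{\gamma_0},\qquad\limsup_{\varepsilon\downarrow0}\varepsilon^{-\gamma}m_\tau(\varepsilon)=\infty.$$

*Proof.* The upper bound follows from (3.4), since $X^{*,1}=0$.

For the lower bound, take $\varepsilon=\varepsilon_n=4r_0\rho_*^{-n^3}$ and write $X=X^{\tau,\varepsilon}$. Put $t'=\max(t,T/2)$. For large $n$, the left endpoint $t_0$ of $J_n$ exceeds $t'$.

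*Reaching $J_n$.* By (3.6) and Itô's formula, the optimal control attains the minimum in (3.6) along $X$. Before time $T/2$ we have $\chi_1=0$, so $u$ enters that minimum only through $\frac12(1+\kappa^2\partial_{x_1}^2U_\tau)u^2$. Hence $u=0$ there, and $X^1_{t'}=\varepsilon$.

The process $S$ is uncontrolled and $S_{t'}$ is lognormal. So the event $\Omega_n=\{e^{4n}\le S_{t'}\le2e^{4n}\}$ has probability at least $e^{-Cn^2}$.

Conditionally on $\mathcal F_{t'}$, the variable $X^1_{t_0}$ has mean $\varepsilon$. Its conditional second moment is at most $C\varepsilon^2$, by (3.4) and comparison with the reference state from $(0,X'_{t'})$. The Cauchy–Schwarz inequality gives
$$\mathbb P(X^1_{t_0}\ge\varepsilon/2\mid\mathcal F_{t'})\ge C^{-1}.$$
On $\Omega_n$ we have $Z^*_{t_0}=0$. Also $\mathbb P(|Z_{t_0}-Z^*_{t_0}|>1/2)\le C\varepsilon^2$ by (3.4). Therefore, for large $n$,
$$\mathbb P\big(\Omega_n,\ X^1_{t_0}\ge\varepsilon_n/2,\ |Z_{t_0}|\le1/2\big)\ge C^{-1}e^{-Cn^2}-C\varepsilon_n^2\ge e^{-C'n^2}. \tag{4.8}$$

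*Crossing $J_n$.* On the event in (4.8), follow the state until $X^1$ first exceeds $r_0$ at a grid time. Call a step successful if (4.7) holds on it, or if that time has already been reached.

As long as all steps succeed and $X^1$ has not exceeded $r_0$, its grid values grow by a factor at least $\rho_*$ every two steps. Their sum is therefore at most $2r_0\rho_*/(\rho_*-1)\le1/2$. By (4.7), the state remains undecided. So Lemma 4.4 and the flow property apply at each such step, and all steps succeed with conditional probability at least $\pi_*^{n^3}$. In that case $X^1$ exceeds $r_0$, because $\rho_*^{n^3}\varepsilon_n/2=2r_0$.

The process $\psi(X^1)$ is a nonnegative submartingale. Doob's inequality gives
$$m_\tau(\varepsilon_n)\ge\psi(r_0)\,e^{-C'n^2}\pi_*^{n^3}.$$
Thus $\varepsilon_n^{-\gamma}m_\tau(\varepsilon_n)\ge C^{-1}e^{-C'n^2}(\pi_*\rho_*^\gamma)^{n^3}$, which tends to infinity by (4.2). ∎

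### 4.3 Proof of Theorem 4.1

Put $\Delta_{\tau,t}(\varepsilon)=\mathbb E\,U_\tau(t,X_t^*+\varepsilon e_1)$, and recall that $X^*$ does not depend on $\tau$. By (4.5),
$$v(t,\mathbb P_{X_t^*+\varepsilon e_1})=\Delta_{\tau,t}(2\varepsilon).$$

Fix $t<T$ and $\tau>\tau'$. Testing each of the two problems with the optimal control of the other gives
$$(\tau-\tau')\,m_\tau(\varepsilon)\le\Delta_{\tau,t}(\varepsilon)-\Delta_{\tau',t}(\varepsilon)\le(\tau-\tau')\,m_{\tau'}(\varepsilon).$$
By Lemma 4.5, the difference is $O(|\varepsilon|^{\gamma_0})$ but not $O(|\varepsilon|^\gamma)$. There is no integer in $[\gamma_0,\gamma]$, so the difference has no expansion of order $\gamma$. Hence, for each $t<T$, at most one of the functions $\Delta_{\tau,t}$ has such an expansion.

Let $E_\tau$ be the set of $t\in[0,T)$ for which $\Delta_{\tau,t}$ has an expansion of order $\gamma$. These sets are pairwise disjoint.

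They are also Borel. For each integer $l$, consider the times at which some polynomial of degree less than $\gamma$, with coefficients bounded by $l$, approximates $\Delta_{\tau,t}$ within $l|\varepsilon|^\gamma$ for $|\varepsilon|\le1/l$. This set is closed in $[0,T)$, by continuity in $t$ and compactness of the set of coefficients. The set $E_\tau$ is the union of these sets over $l$.

Only countably many disjoint Borel sets can have positive measure, and at most one contains $0$. So we can choose $\tau\in[0,1]$ such that $E_\tau$ is a null set not containing $0$. ∎

## 5 Conclusion

For the linear-convex problems of Assumption 2.4, the supremum of the orders of regularity guaranteed near the terminal time is exactly $2\sqrt K/(\sqrt K-1)$. The three derivatives used in [9, Theorem 4.1] can fail once $K>9$, and the four used in [9, Theorem 4.2] can fail once $K>4$. Shortening the horizon does not restore them, although the relations (1.1) remain true.

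For fixed $(\lambda,\Lambda,\kappa)$, we have not decided the borderline order $\gamma=\gamma_c$. The example also uses a degenerate diffusion of linear growth, so it does not settle the corresponding question for bounded or uniformly elliptic diffusion coefficients.

## References

[1] K. Astala. Area distortion of quasiconformal mappings. *Acta Math.* 173, 1994.

[2] A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam. Degenerate mean field type control with linear and unbounded diffusion, and their associated equations. arXiv:2311.09138.

[3] B. Bojarski. Generalized solutions of a system of differential equations of first order and of elliptic type with discontinuous coefficients. *Mat. Sb.* 43, 1957.

[4] R. Buckdahn, J. Li and J. Ma. A stochastic maximum principle for general mean-field systems. *Appl. Math. Optim.* 74, 2016.

[5] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

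[6] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.

[7] R. Carmona and F. Delarue. Forward-backward stochastic differential equations and controlled McKean–Vlasov dynamics. *Ann. Probab.* 43, 2015.

[8] J.-F. Chassagneux, D. Crisan and F. Delarue. A probabilistic approach to classical solutions of the master equation for large population equilibria. *Mem. Amer. Math. Soc.* 280, 2022.

[9] G. Cui, T. Nie and G. Wang. Connection between MP and DPP for mean-field stochastic optimal control problems. arXiv:2610.18437.

[10] D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20, 2003.

[11] F. Gozzi and F. Russo. Weak Dirichlet processes with a stochastic control perspective. *Stochastic Process. Appl.* 116, 2006.

[12] M. Hairer, M. Hutzenthaler and A. Jentzen. Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43, 2015.

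[13] M. Hu, S. Ji and X. Xue. A global stochastic maximum principle for fully coupled forward-backward stochastic systems. *SIAM J. Control Optim.* 56, 2018.

[14] Z. Huang. Optimal control of mean-field FBSDEs and classical solutions of the related generalized HJB equations. arXiv:2610.18015.

[15] F. Leonetti and V. Nesi. Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton. *J. Math. Pures Appl.* 76, 1997.

[16] Q. Meng and S. Yang. $L^p$ estimations of fully coupled FBSDEs. arXiv:2110.10910.

[17] G. Wang. Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities. *Ann. Probab.* 23, 1995.

[18] J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations.* Springer, 1999.
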